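\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[NEFs with polynomial diagonal of VF]{Finitely supported natural exponential families with polynomial diagonal of the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For every $n$ we classify the finitely supported natural exponential families on $\R^n$ such that $\operatorname{diag}V(m)$ consists of polynomials, with no restriction on their form or degree. They are generated by sums of independent linear images of multinomial vectors, lying in complementary subspaces, with the squares of the coordinates affine on each set of category vectors. For $n=2$ bounded support suffices. We also determine the finitely supported families for which the single function $\tr(HV(m))$ is a strictly concave polynomial for some positive definite $H$, and show that this second classification fails for bounded support in $\R^4$. The proofs rest on the geometry of the complex zeros of the Laplace transform.
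\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

We begin with the notation for natural exponential families (NEFs). Let $\mu$ be a probability measure on $\R^n$ which is not carried by an affine hyperplane, and put
\[
L(\theta)=\int e^{\ip{\theta}{x}}\mu(dx),\qquad k=\log L .
\]
The laws $e^{\ip{\theta}{x}-k(\theta)}\mu(dx)$, with $\theta$ in the interior of $\{L<\infty\}$, form the NEF generated by $\mu$. Their means $m=\nabla k(\theta)$ fill the \emph{domain of means}. The covariance matrix $k''(\theta)$, written as a function of $m$, is the \emph{variance function} (VF) $V(m)$. In this paper $\mu$ has bounded support, so $L$ is an entire function. The finitely supported case includes all log-linear models on finite sets and all bounded families of counts.

A NEF is determined by its VF, and much work has gone into classifying families with polynomial VFs. Morris \cite{Morris} found the quadratic ones on the line. In $\R^n$, Letac \cite{Letac} treated affine VFs and Casalis \cite{Casalis} the simple quadratic ones. For simple cubic VFs see Hassairi and Letac \cite{HL}. In these results every entry of $V$ is assumed to be a polynomial of a prescribed form.

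Another line of research assumes only a part of $V$ to be known. Kokonendji and Masmoudi \cite{KM} use its determinant, and Letac and Weso{\l}owski \cite{LW} prescribe it up to one unknown function. Bar-Lev et al.\ \cite{BL} describe the families in which each $V_{ii}$ depends on $m_i$ alone. Matysiak \cite{Mat} asked what can be said when the diagonal entries are taken from given classes of functions of the whole vector $m$. She answered the question for $n=2$ and
\begin{equation}\label{mat}
V_{ii}(m)=Am_i^2+(\text{an affine function of }m),\qquad A<0,
\end{equation}
when the diagonal is not of the type covered by \cite{BL}. In that case $-1/A$ is an integer and $L^{-A}$ is a sum of at most four exponentials, so the support is finite.

We answer this question for finitely supported families, in every dimension, with the class of \emph{all} polynomials. The assumption is much weaker than polynomiality of $V$. For instance, every law on $\{0,1\}^n$ has $V_{ii}=m_i-m_i^2$, while its covariances are in general not polynomials of $m$. It turns out that every solution is assembled from independent blocks satisfying \eqref{mat}, each with its own $A$.

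The method of \cite{Mat} is to note that under \eqref{mat} the function $L^{-A}$ solves linear differential equations. For a general diagonal no such substitution is available. Instead we compare the poles of the two sides of $\partial_i^2k=V_{ii}(\nabla k)$ at the complex zeros of $L$. On the line this is the familiar argument that an equation $m'=P(m)$ with a solution having a pole is a Riccati equation. In several variables the zeros form hypersurfaces, and the main work is to understand how these can cross. Positivity of $\mu$ is used to exclude crossings that the differential equations alone would allow.

Section \ref{s:main} contains the statements, Theorems \ref{diag} and \ref{trace}. Theorem \ref{trace} is proved in Section \ref{s:trace}, and Theorem \ref{diag} in Section \ref{s:diag}. The proof of Proposition \ref{geom}, a general fact about zeros of exponential sums, is given in Appendix \ref{app}.

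\section{Main Results}\label{s:main}

A function on the domain of means is called a polynomial if it is the restriction of one. The measures which appear in our results have the form
\begin{equation}\label{form}
\mu=\nu_1^{*N_1}*\cdots*\nu_s^{*N_s},\qquad \R^n=U_1\oplus\cdots\oplus U_s ,
\end{equation}
where the $N_j$ are positive integers and $\nu_j$ is a finitely supported probability measure on the linear subspace $U_j$. The subspaces need not be orthogonal, nor related to the coordinate axes. Each $\nu_j^{*N_j}$ is a linear image of a multinomial law. We write $m^{(j)}$ for the component of $m$ in $U_j$.

\begin{theorem}\label{diag}
Suppose that $\mu$ has finite support, or that $n=2$ and $\mu$ has bounded support. Then $V_{11},\dots,V_{nn}$ are polynomials if and only if $\mu$ has the form \eqref{form} and there are affine functions $\ell_{ij}$ such that
\begin{equation}\label{squares}
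x_i^2=\ell_{ij}(x)\qquad\text{for } x\in\operatorname{supp}\nu_j,\quad i=1,\dots,n,\quad j=1,\dots,s .
\end{equation}
In this case
\begin{equation}\label{formula}
V_{ii}(m)=\sum_{j=1}^s\left(N_j\,\ell_{ij}\Big(\frac{m^{(j)}}{N_j}\Big)-\frac{\big(m^{(j)}_i\big)^2}{N_j}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{r:suff}
Sufficiency is immediate: exponential tilting preserves \eqref{form} and \eqref{squares}, and \eqref{formula} follows by adding variances. Condition \eqref{squares} holds for any affinely independent set and for any subset of $\{0,1\}^n$. It implies that the functions on $\operatorname{supp}\nu_j$ are spanned by the square-free monomials in $\dim U_j$ of the coordinates. Hence $\nu_j$ has at most $2^{\dim U_j}$ atoms.
\end{remark}

\begin{remark}
In the plane, a NEF with bounded support and polynomial diagonal therefore either satisfies \eqref{mat}, or is an affine image of a pair of independent binomial families. So the form \eqref{mat}, which is an assumption in \cite{Mat}, is forced apart from this one exception.
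\end{remark}

The first steps of the proof use only one linear combination of the entries of $V$. They give a result of independent interest. For positive definite $H$, the number $\tr(HV(m))$ is the total variance in the Euclidean norm defined by $H$.

\begin{theorem}\label{trace}
Suppose that $\mu$ has finite support.
\begin{enumerate}[(a)]
\item If $H$ is any symmetric matrix and $\tr(HV(m))$ is a polynomial, then its degree is at most two.
\item There is a positive definite $H$ for which $\tr(HV(m))$ is a strictly concave polynomial if and only if $\mu$ has the form \eqref{form} with each $\nu_j$ carried by an ellipsoid of $U_j$.
\end{enumerate}
\end{theorem}

Here an ellipsoid is the surface, so in dimension one it is a pair of points.

\begin{remark}\label{r:ex}
Part (b) fails for bounded support, even if arbitrary laws on ellipsoids are admitted in \eqref{form}. For $\theta=(t,\eta)\in\R\times\R^3$ and $r=|\eta|$ put
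\[
L(\theta)=\frac{\sinh r}{r}\cdot\frac12\left(\frac{\sinh r}{r}\cosh\sqrt2\,t+\frac{\sinh 2r}{2r}\right)
=\frac{\sinh^2r}{2r^2}\big(\cosh\sqrt2\,t+\cosh r\big).
\]
Since $r^{-1}\sinh r$ is the Laplace transform of the uniform law on the unit sphere of $\R^3$, this is the Laplace transform of a probability measure with bounded support. Write $a=\cosh\sqrt2\,t$, $b=\cosh r$ and $\kappa=k+2\log r$. Then
\begin{align*}
\Delta k+\tfrac54k_t^2+\tfrac12k_r^2&=\kappa_{tt}+\kappa_{rr}+\tfrac54\kappa_t^2+\tfrac12\kappa_r^2\\
&=2+\frac{2a+3b}{a+b}+\frac{a^2-b^2}{2(a+b)^2}=\frac92 .
\end{align*}
Thus $\tr V(m)=\frac92-\frac54m_1^2-\frac12(m_2^2+m_3^2+m_4^2)$. On the other hand, $L$ vanishes to order one on the complex cone $(\sqrt2\,t-i\pi)^2=\ip{\eta}{\eta}$, which is not a cylinder. So \eqref{form} would force $s=1$ and $N_1=1$. But the support contains an open subset of a hyperplane, and does not lie on an ellipsoid. The example was suggested by the deformed Calogero--Moser systems of Chalykh, Feigin and Veselov \cite{CFV}.
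\end{remark}

\begin{remark}
We do not know whether Theorem \ref{diag} holds for bounded support when $n\ge3$, nor whether strict concavity can be dropped from Theorem \ref{trace}(b).
\end{remark}

\section{Proof of Theorem \ref{trace}}\label{s:trace}

We extend $\ip{\cdot}{\cdot}$ bilinearly to $\C^n$, and $W_\C$ is the complexification of a real subspace $W$. A quadratic form $G$ is identified with its matrix and with its bilinear form, and $G(\partial)k=\tr(Gk'')$.

\subsection{Zeros of exponential sums}
An \emph{exponential sum} is a function $L(\theta)=\sum_x\alpha_xe^{\ip{x}{\theta}}$ on $\C^n$, where the \emph{exponents} $x$ run over a finite nonempty subset of $\R^n$ and $\alpha_x\in\C\setminus\{0\}$. It is \emph{positive} if all $\alpha_x>0$.

A \emph{component} is an irreducible component $Z$ of $\{L=0\}$. Its \emph{multiplicity} is the order of vanishing of $L$ along it. Its \emph{normals} are the nonzero vectors orthogonal to its tangent hyperplanes at regular points. The \emph{initial form} $p_\theta$ is the lowest nonzero homogeneous term in the Taylor expansion of $L$ at $\theta$.

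The following lemma is an analogue of a classical fact on Gauss maps of subvarieties of complex tori, cf.\ \cite{GH}.

\begin{lemma}\label{span}
The normals of a component $Z$ span $W_\C$, where $W$ is a real subspace generated by differences of exponents. The set $Z$ is invariant under translations by $W_\C^\perp$. Outside a nowhere dense analytic subset of $Z$, every complex line which passes through a point of $Z$ and lies in $Z$ is parallel to $W^\perp_\C$. The normals of any nonempty open part of $Z$ contain an open subset of $W_\C$.
\end{lemma}

We call $W$ the \emph{span} of $Z$. There are only finitely many spans.

\begin{proof}
Let $T$ be the space of vectors orthogonal to all normals. Translations by $T$ preserve $Z$. For each of the finitely many subspaces $U$ generated by differences of exponents, let $Z_U$ be the analytic set of those $\theta$ for which $L$ vanishes on $\theta+U_\C^\perp$. If $Z\subset Z_U$, then $U^\perp_\C\subset T$. Remove from $Z$ all the sets $Z_U$ that do not contain it.

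Let $\theta$ be a remaining point and suppose that $L(\theta+zw)=0$ for all $z\in\C$. Let $U$ be generated by the differences of exponents orthogonal to $w$. Two exponents give the same value of $\ip{x}{w}$ exactly when they lie in one coset of $U$. By linear independence of exponentials, the terms of $L(\theta)$ belonging to each coset sum to zero. Hence $\theta\in Z_U$, and $w\in U^\perp_\C\subset T$.

This proves the assertion about lines. It also shows that $T$ is a finite union of spaces $U_\C^\perp$, so it is one of them, say $W_\C^\perp$.

Write $Z=Z'\times W^\perp_\C$ with $Z'\subset W_\C$. The generic fibres of the Gauss map of a complex hypersurface are open parts of affine subspaces \cite{GH,FP}. As no line of $Z'$ passes through a generic point, the Gauss map of $Z'$ is generically a local biholomorphism.
\end{proof}

\begin{lemma}\label{vanish}
If a quadratic form $Q$ vanishes on every span, then $Q(\partial)\log L=0$.
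\end{lemma}

\begin{proof}
A component with span $W$ has a reduced equation $f$ invariant under $W_\C^\perp$. The Hessian of $\log f$ has its range in $W_\C$, so $Q(\partial)\log f=0$. Locally $\log L$ is a finite combination of such logarithms plus a holomorphic function. Hence $g=Q(\partial)\log L$ is entire.

Take $w\in\R^n$ such that the numbers $\ip{x}{w}$ are distinct. The entire function $z\mapsto g(\theta+zw)$ is a quotient of functions of exponential type, so it has exponential type. As $\operatorname{Re}z\to\pm\infty$ one term of $L$ dominates, and the function tends to $0$ uniformly in $\operatorname{Im}z$. By the theorems of Phragm\'en--Lindel\"of and Liouville it vanishes.
\end{proof}

\begin{proposition}\label{geom}
Let the exponents of an exponential sum $L$ affinely span $\R^n$.
\begin{enumerate}[(a)]
\item No nonzero polynomial vanishes at all the vectors $\nabla p_\theta(\eta)/p_\theta(\eta)$, where $\theta,\eta\in\C^n$ and $p_\theta(\eta)\neq0$.
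\item Let $Z_1,Z_2$ be components with spans $W_1,W_2$, where $W_1$ is maximal under inclusion and $W_2\not\subset W_1$. Let $\pi$ be the orthogonal projection onto $(W_1\cap W_2)_\C$. There are nonempty open sets $Z_1^0\subset Z_1$, $Z_2^0\subset Z_2$ of regular points, which $\pi$ maps submersively onto the same connected open set $O$, with the following property. For a dense set of pairs $(z_1,z_2)\in Z_1^0\times Z_2^0$ with $\pi z_1=\pi z_2$, the normals $\xi_1,\xi_2$ at $z_1,z_2$ are not proportional, and some initial form is a product of linear forms which include $\ip{\xi_1}{\cdot}$ and $\ip{\xi_2}{\cdot}$. The sets $Z_1^0,Z_2^0$ may be chosen to avoid given nowhere dense analytic subsets of $Z_1,Z_2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app}.

\subsection{The equation at a zero}
\begin{proof}[Proof of Theorem \ref{trace}(a)]
The hypothesis says that
\begin{equation}\label{pde}
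H(\partial)k=P(\nabla k)
\end{equation}
for a polynomial $P$. This identity extends meromorphically to $\C^n$. If $p=p_\theta$ and $p(\eta)\ne0$, then as $\varepsilon\to0$
\[
\varepsilon\nabla k(\theta+\varepsilon\eta)\to\nabla\log p(\eta),\qquad
\varepsilon^2k''(\theta+\varepsilon\eta)\to(\log p)''(\eta).
\]
If $\deg P\geq3$, the leading homogeneous part of $P$ therefore vanishes at every $\nabla\log p(\eta)$. This contradicts Proposition \ref{geom}(a).
\end{proof}

From now on $P=-B+(\text{an affine function})$, with $B$ a quadratic form. The same limit shows that the initial forms of any solution $L$ of \eqref{pde} satisfy
\begin{equation}\label{hom}
H(\partial)\log p+B(\nabla\log p)=0 .
\end{equation}
Suppose that $p=c\prod_j\ip{\xi_j}{\cdot}^{r_j}$, with pairwise non-proportional $\xi_j$ and $r_j>0$. The double poles in \eqref{hom} give
\begin{equation}\label{double}
H(\xi_j)=r_jB(\xi_j).
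\end{equation}
The residues of the remaining terms give
\begin{equation}\label{res}
B(\xi_j,\sigma_j)=0,\qquad\text{where }\ \sigma_j=\sum_{l\ne j}\frac{r_l\,\xi_l}{\ip{\xi_l}{\tau_j}}
\end{equation}
and $\tau_j$ is any vector orthogonal to $\xi_j$ but to no other $\xi_l$. Applying \eqref{double} at the generic points of a component with span $W$ and multiplicity $N$, we get from Lemma \ref{span}
\begin{equation}\label{iso}
H=NB\quad\text{on } W .
\end{equation}

In the rest of this section $H$ is positive definite, and after a linear change of variables $H(x)=|x|^2$. By \eqref{iso}, $B$ is positive definite on each span. Moreover, two components whose spans have a nonzero common vector have the same multiplicity.

\subsection{Faces and roots}
Let $L$ be positive and $w\in\R^n$. The \emph{face} of $L$ in the direction $w$ is the sum of the terms for which $\ip{x}{w}$ is maximal. It is a locally uniform limit of constant multiples of $L(\cdot+tw)$ as $t\to+\infty$. So it satisfies every equation \eqref{pde} that $L$ does.

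If $E$ is a subspace and $w$ is generic in $E^\perp$, the exponents of the face lie in one coset of $E$. We then speak of an \emph{$E$-face}. All spans of an $E$-face lie in $E$. A component of $L$ with span in $E$ is invariant under $w$, so it is also a component of the $E$-face. By \eqref{iso} it has the same multiplicity there.

The next lemma uses the expansion at an extreme exponent, as in \cite[Section 3]{Mat}.

\begin{lemma}\label{root}
Let $L=e^k$ be a positive exponential sum and $N>0$. Let $G$ be a quadratic form which is positive definite on the space generated by the differences of exponents. Suppose that $G(\partial)k+G(\nabla k)/N$ is an affine function of $\nabla k$. Then $R=L^{1/N}$ is a positive exponential sum, and $G$ agrees with an affine function on the exponents of $R$.
\end{lemma}

\begin{proof}
On $\R^n$ the hypothesis reads $G(\partial)R=\ip{b}{\nabla R}+cR$. Let $x_0$ be the only exponent maximizing a generic linear form $\ip{\cdot}{w}$. For $\operatorname{Re}\theta$ near a large multiple of $w$, the binomial series gives an absolutely convergent expansion $R=\sum c_\lambda e^{\ip{\lambda}{\theta}}$ with real coefficients. Here $\lambda-x_0/N$ runs over the additive semigroup generated by the vectors $x-x_0$, which has finitely many points in any bounded set.

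By uniqueness of the coefficients, $c_\lambda\ne0$ implies $G(\lambda)=\ip{b}{\lambda}+c$. So these $\lambda$ lie on an ellipsoid and are finite in number, and the expansion holds everywhere. Each of them is a vertex of their convex hull, so its term dominates along some ray. Since $R>0$, we get $c_\lambda>0$.
\end{proof}

In particular, suppose that a positive solution of \eqref{pde} has its exponents on a line parallel to $v$, and that $B(v)=|v|^2/N>0$. Then it has the form
\begin{equation}\label{edge}
c\,e^{\ip{x}{\theta}}\beta^N,\qquad \beta=1\ \text{ or }\ \beta=1+\gamma e^{\rho\ip{v}{\theta}},\quad \gamma,\rho>0 .
\end{equation}

\subsection{Components of different multiplicities}

\begin{proposition}\label{orth}
Let $L$ be a positive exponential sum satisfying \eqref{pde}, with $H(x)=|x|^2$ and $\deg P\le2$. If two components $Z_1,Z_2$ have multiplicities $N_1\ne N_2$, then their spans satisfy $B(W_1,W_2)=0$.
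\end{proposition}

\begin{proof}
We have $W_1\cap W_2=0$. Put $E=W_1\oplus W_2$, replace $L$ by an $E$-face, and regard it as a function on $E_\C$. No component has span $E$, since its multiplicity would equal both $N_1$ and $N_2$.

The orthogonal projections onto $W_1$ and $W_2$ form a system of coordinates on $E$, in which $Y=Z_1\cap Z_2$ is the product $Z_1'\times Z_2'$. Thus $Y$ is irreducible, and the normals $\xi_1,\xi_2$ of $Z_1,Z_2$ vary independently on it. A generic point of $Y$ lies only on components which contain $Y$.

Let $Z_3$ be a third component containing $Y$. Choose a nonzero $w\in E$ orthogonal to its span $W_3$, so that $Y+\C w\subset Z_3$. If $w\perp W_1$, then $Y+\C w$ contains an open part of $Z_1$, which is impossible. The same holds for $W_2$. Hence $Y+\C w$ contains pieces of hypersurfaces with the normals
\begin{equation}\label{third}
\frac{\xi_2}{\ip{w}{\xi_2}}-\frac{\xi_1}{\ip{w}{\xi_1}} .
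\end{equation}
By Lemma \ref{span} these vectors generate $(E\cap w^\perp)_\C$, so $W_3=E\cap w^\perp$. We distinguish three cases.

\smallskip
(1) Let $\dim W_1\ge2$ and $\dim W_2\ge2$. Then $W_3$ would meet both $W_1$ and $W_2$ nontrivially, giving $N_1=N_3=N_2$. So there is no third component, and \eqref{res} at the generic points of $Y$ gives $B(\xi_1,\xi_2)=0$.

\smallskip
(2) Let $\dim W_1\ge2$ and $\dim W_2=1$. Then $Z_2$ is a hyperplane, and we fix its real normal $\xi_2$. The other components containing $Y$ are finitely many cylinders $Z_j=Y+\C w_j$, $j\ge3$. We normalize $\ip{w_j}{\xi_2}=1$. At a generic point of $Y$ they are smooth, with the normals \eqref{third}. Formula \eqref{res} for $\xi_1$ becomes
\[
B(\xi_1,\xi_2)\sum_{j\ge2}N_j=B(\xi_1)\sum_{j\ge3}\frac{N_j}{\ip{w_j}{\xi_1}} .
\]
This is an identity between rational functions of $\xi_1\in (W_1)_\C$. If the last sum is not identically zero, it has a pole along a real hyperplane of $W_1$. The form $B$ does not vanish identically on that hyperplane, while the left side has no poles. Hence the sum is zero, and $B(W_1,W_2)=0$.

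\smallskip
(3) Let $\dim W_1=\dim W_2=1$. Every component is a line $\ip{v}{\theta}=z$, with $v$ in one of finitely many real directions. Taking imaginary parts, we obtain an arrangement of real lines $\ip{v}{t}=\operatorname{Im}z$ in the plane $E$. It is locally finite, by \eqref{edge} applied to the $\R v$-faces. It is symmetric about the origin since $L$ is real, and it avoids the origin since $L>0$ on $E$.

Consider a vertex of a cell of the arrangement, and let $a,b$ be the outer normals of the two sides which meet there. No line cuts the cell. So every line through the vertex, other than the one with normal $a$, has a normal $b+ua$ with $u\ge0$. Take any one of these lines. A complex line above it meets a complex line above the side with normal $a$. All components through the point of intersection lie above lines through the vertex. There \eqref{res} gives
\[
B(a,b)=-\bar u\,B(a),
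\]
where $\bar u$ is a weighted mean, with positive weights, of some of the numbers $u$, including the chosen one. We conclude that
\begin{equation}\label{acute}
\begin{gathered}
B(a,b)\le0,\\
\text{with equality only if no third line passes through the vertex.}
\end{gathered}
\end{equation}

The cell $\Omega$ containing the origin is a bounded, centrally symmetric polygon, so it has at least four sides. Suppose that $B$ is not positive definite on $E$. Then $\{B>0\}=\Gamma\cup(-\Gamma)$ for a convex cone $\Gamma$, with $B(a,b)>0$ for $a,b\in\Gamma$. By \eqref{acute} the consecutive normals of $\Omega$ lie alternately in $\Gamma$ and $-\Gamma$. This is impossible, because in one turn they change cones only twice.

So $B$ is positive definite, and we use it to measure the angles between normals. By \eqref{acute} all exterior angles of all cells are at least $\pi/2$. Therefore $\Omega$ is a rectangle, and no third line passes through its vertices. A cell which shares a side with $\Omega$ has two right angles, so it is a half-strip or again a rectangle. In the second case the argument repeats. Consequently the strip between two opposite sides of $\Omega$ is a union of rectangular cells and half-strips. A line in a third direction would cross this strip, so there is none. Thus $W_1$ and $W_2$ are generated by the normals of $\Omega$, and $B(W_1,W_2)=0$.
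\end{proof}

\subsection{Splitting}\label{ss:split}
Let $L$ be the Laplace transform of the finitely supported measure $\mu$. By Lemma \ref{vanish}, a vector $u$ orthogonal to all spans has $\partial_u^2k=0$. So the spans generate $\R^n$.

Suppose that $\R^n=U_1\oplus\dots\oplus U_s$ and that every span lies in some $U_j$. Lemma \ref{vanish} shows that the mixed second derivatives of $k$ between different summands of the dual decomposition vanish. Hence the components in $U_1,\dots,U_s$ of a vector with law $\mu$ are independent. We write $k=\sum k_j$ and $L=\prod L_j$ accordingly.

Suppose also that $k$ satisfies \eqref{pde}, for any symmetric $H$, and that $B(U_j,U_l)=0$ for $j\neq l$. Then the equation is a sum of terms depending on separate variables. It follows that, for every $j$,
\begin{equation}\label{block}
H(\partial)k_j+B(\nabla k_j)\ \text{ is an affine function of }\nabla k_j .
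\end{equation}

\begin{proof}[Proof of Theorem \ref{trace}(b)]
Let $P$ be strictly concave, so that $B$ is positive definite. Let $N_1,\dots,N_s$ be the distinct multiplicities, and let $U_j$ be the sum of the spans of the components of multiplicity $N_j$. By Proposition \ref{orth} the $U_j$ are $B$-orthogonal. So their sum is direct, and \eqref{block} holds.

By \eqref{iso}, the form $H-N_jB$ vanishes on every span of $L_j$. Lemma \ref{vanish} gives $H(\partial)k_j=N_jB(\partial)k_j$. Now Lemma \ref{root} applies with $G=B$. It shows that $L_j^{1/N_j}$ is the Laplace transform of a finitely supported probability measure $\nu_j$ on an ellipsoid of $U_j$.

Conversely, let $G_j(x)=\ip{b_j}{x}+c_j$ on $\operatorname{supp}\nu_j$, with $G_j$ positive definite on $U_j$. For $H(x)=\sum G_j(x^{(j)})$ we obtain
\[
\tr(HV(m))=\sum_j\Big(\ip{b_j}{m^{(j)}}+N_jc_j-G_j(m^{(j)})/N_j\Big),
\]
which is strictly concave.
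\end{proof}

\section{Proof of Theorem \ref{diag}}\label{s:diag}

By Remark \ref{r:suff} only necessity is to be proved. Until Subsection \ref{ss:plane} the support is finite. By Theorem \ref{trace}(a),
\begin{equation}\label{sys}
\partial_i^2k=-B_i(\nabla k)+(\text{an affine function of }\nabla k),\qquad i=1,\dots,n,
\end{equation}
with quadratic forms $B_i$. By \eqref{iso}, on the span of a component of multiplicity $N$ we have
\begin{equation}\label{isoi}
NB_i(x)=x_i^2,\qquad i=1,\dots,n .
\end{equation}
The sum of the equations \eqref{sys} is \eqref{pde} with $H(x)=|x|^2$ and $B=\sum B_i$. So the results of Section \ref{s:trace} are available.

\subsection{Crossings}

\begin{lemma}\label{cross}
Suppose that a product $p$ of linear forms satisfies $\partial_i^2\log p+B_i(\nabla\log p)=0$ for all $i$. If $\ip{\xi_1}{\cdot}$ and $\ip{\xi_2}{\cdot}$ are non-proportional factors of $p$, then $B_i(\xi_1,\xi_2)=0$ for all $i$.
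\end{lemma}

\begin{proof}
The initial form of $p$ at a generic point of $\xi_1^\perp\cap\xi_2^\perp$ satisfies the same equations. So we may assume that all the $\xi_j$ lie in the plane $\Pi$ generated by $\xi_1,\xi_2$. If there are only two of them, the claim is \eqref{res}.

Suppose that there are at least three. If $\sum c_iB_i$ vanishes on $\Pi$, then by \eqref{double} the form $\sum c_ix_i^2$ vanishes on three lines of $\Pi$, and hence on $\Pi$. Two of the coordinates are independent on $\Pi$. Therefore the restrictions of the $B_i$ to $\Pi$ generate a space of dimension at least two.

Choose a nonzero $B'$ in this space with $B'(\xi_1)=0$. The vectors $\sigma_j\in\Pi$ of \eqref{res} do not depend on $i$, so $B'(\xi_j,\sigma_j)=0$. Also $\sigma_j$ is independent of $\xi_j$, since $\ip{\sigma_j}{\tau_j}=\sum_{l\ne j}r_l>0$. Thus $B'$ has rank one and kernel $\C\xi_1$. Now $B'(\xi_3,\sigma_3)=0$ forces $\sigma_3\in\C\xi_1$. In the same way $\sigma_3\in\C\xi_2$, which is a contradiction.
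\end{proof}

\begin{proposition}\label{key}
Let $W_1$ be a maximal span and $W_2$ a span not contained in it. Then $B_i(W_1,W_2)=0$ for all $i$.
\end{proposition}

\begin{proof}
Put $D=W_1\cap W_2$, and take $Z_1^0,Z_2^0,O$ from Proposition \ref{geom}(b), avoiding the exceptional sets of Lemma \ref{span}. By Lemma \ref{cross} and continuity,
\begin{equation}\label{perp}
B_i(\xi_1,\xi_2)=0
\end{equation}
for the normals at any two points of $Z_1^0$ and $Z_2^0$ above the same point of $O$. If $D=0$, this is the assertion.

We assume that $D\ne0$ and derive a contradiction. The two components now have the same multiplicity $N$. Put $E=W_1+W_2$. Let $J\neq\emptyset$ be the set of those $j$ for which $x_j$ does not vanish identically on $D$. We may assume that the normals of $Z_1^0$ and $Z_2^0$ have nonzero $j$-th coordinates for all $j\in J$.

\smallskip
\emph{Step 1: a form of rank one.}
Fix $\delta\in O$ and $a\in\{1,2\}$. We claim that
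\begin{equation}\label{fill}
\text{the normals of $Z_a^0$ above $\delta$ generate $(W_a)_\C$ modulo $D_\C$.}
\end{equation}
Otherwise some nonzero $w\in(W_a)_\C$ is orthogonal to these normals and to $D$. It is tangent to the fibre of $Z_a^0$ above $\delta$ at every point. Then $Z_a$ contains lines parallel to $w$ through these points, contrary to Lemma \ref{span}.

For $j\in J$ put $Q_j(x)=x_j^2-NB_j(x)$. By \eqref{isoi} this form vanishes on $W_1$ and on $W_2$. So its bilinear form on $W_1\times W_2$ depends only on classes modulo $D$. By \eqref{perp} we have $Q_j(\xi_1,\xi_2)=\xi_{1,j}\,\xi_{2,j}\ne0$. In view of \eqref{fill}, this bilinear form has rank one. Hence there are nonzero $u_j,v_j\in E$, with $u_j\perp W_2$ and $v_j\perp W_1$, such that
\begin{equation}\label{rank}
Q_j(x)=2\ip{u_j}{x}\ip{v_j}{x},\qquad x\in E .
\end{equation}
Moreover
\begin{equation}\label{phi}
\varphi_j:=\frac{\xi_{1,j}}{\ip{u_j}{\xi_1}}=\frac{\ip{v_j}{\xi_2}}{\xi_{2,j}}
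\end{equation}
is a holomorphic function of $\delta\in O$ alone, without zeros. We regard it as a function of $\theta$ through $\delta=\pi\theta$. It is not constant: otherwise $x_j=\varphi_j\ip{u_j}{x}$ on $W_1$, and $x_j$ would vanish on $D$.

\smallskip
\emph{Step 2: $\varphi_j$ depends on one linear form.}
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. By \eqref{phi} the vector fields $\mathbf e_j-\varphi_ju_j$, $j\in J$, are tangent to $Z_1^0$. So are their brackets $(\partial_l\varphi_j)u_j-(\partial_j\varphi_l)u_l$. Such a bracket depends only on $\delta$, lies in $E_\C$ and is orthogonal to $W_2$. By \eqref{fill} it is also orthogonal to $W_1$, so it is zero. The same argument applies to the fields $\mathbf e_j-\varphi_j^{-1}v_j$ on $Z_2^0$. Thus, for $j,l\in J$,
\[
(\partial_l\varphi_j)\,u_j=(\partial_j\varphi_l)\,u_l,\qquad
\frac{\partial_l\varphi_j}{\varphi_j^2}\,v_j=\frac{\partial_j\varphi_l}{\varphi_l^2}\,v_l .
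\]
Suppose that $\partial_l\varphi_j\not\equiv0$. The first equation gives $\partial_j\varphi_l=\alpha\,\partial_l\varphi_j$ with a constant $\alpha\ne0$. The second then shows that $\varphi_l/\varphi_j$ is constant. So $\partial_l\varphi_j$ is a constant multiple of $\partial_j\varphi_j$. For $l\notin J$ we have $\partial_l\varphi_j=0$. It follows that $\nabla\varphi_j$ is everywhere parallel to a fixed nonzero vector $h\in D_\C$.

We now fix $j\in J$, and write $u=u_j$, $v=v_j$.

\smallskip
\emph{Step 3: two independent statistics.}
Replace $L$ by an $E$-face. It has $Z_1$ and $Z_2$ as components, so the differences of its exponents generate $E$. All its components have multiplicity $N$. Indeed, by Proposition \ref{orth} the span of any other one would be $B$-orthogonal to $W_1+W_2=E$, and hence to itself.

By \eqref{isoi} and \eqref{rank}, the form $\ip{u}{x}\ip{v}{x}$ vanishes on every span. Lemma \ref{vanish} gives
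\begin{equation}\label{indep}
k_{uv}=0,
\end{equation}
where subscripts now denote directional derivatives. Applying $\partial_u\partial_v$ to the $j$-th equation \eqref{sys}, we get $B_j(k''u,k''v)=0$. By \eqref{rank} and \eqref{indep} this means $k_{uj}k_{vj}=k_{uu}k_{vv}$. Define
\[
\Phi=\frac{k_{uj}}{k_{uu}}=\frac{k_{vv}}{k_{vj}} .
\]
This function is meromorphic on $\C^n$. On $\R^n$ it is real, finite and nonzero, because $k_{uu},k_{vv}>0$ there.

The second expression and \eqref{indep} show that $\Phi$ is invariant under translations along $u$. Comparing double poles in the first expression, we see that $\Phi=\varphi_j$ at generic points of $Z_1^0$. Since $u$ is transversal to $Z_1^0$ and $\varphi_j$ is also invariant along $u$, we have $\Phi=\varphi_j$ on an open set. By Step 2, $\Phi$ is a nonconstant function of $\ip{h}{\theta}$. As $\Phi$ is real on $\R^n$, we may take $h\in D$. In particular, $u$ and $v$ are orthogonal to $h$.

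\smallskip
\emph{Step 4: four binomials.}
Let $L_{\pm\pm}$ be the faces of $L$ in the four directions $\pm u\pm v$. By \eqref{indep} the statistics $\ip{u}{x}$ and $\ip{v}{x}$ are independent, so both are extremal on each of these faces. Also by \eqref{indep},
\[
L(\theta+tu+tv)L(\theta-tu-tv)=L(\theta+tu-tv)L(\theta-tu+tv).
\]
By the definition of $\Phi$, the function $\partial_jk-\Phi k_u$ is constant along $u$, and $\partial_jk-\Phi^{-1}k_v$ is constant along $v$. Comparing their values at the points $\theta\pm tu\pm tv$ and letting $t\to+\infty$, we obtain
\begin{equation}\label{four}
\begin{gathered}
L_{++}L_{--}=L_{+-}L_{-+},\\
\partial_j\log\frac{L_{+-}}{L_{--}}=a\Phi,\qquad
\partial_j\log\frac{L_{-+}}{L_{--}}=\frac{b}{\Phi}.
\end{gathered}
\end{equation}
Here $a,b>0$ are the ranges of $\ip{u}{x}$ and $\ip{v}{x}$ over the exponents of $L$.

Pass to the faces of these four functions in one generic direction orthogonal to $h$. This does not change $\Phi$, so \eqref{four} persists. The new functions have the form \eqref{edge}, with factors $\beta_{\pm\pm}$ depending on $z=\ip{h}{\theta}$, and
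\[
\beta_{++}\beta_{--}=\beta_{+-}\beta_{-+}.
\]
The zero of $1+\gamma e^{\rho z}$ with the least positive imaginary part is $(i\pi-\log\gamma)/\rho$, and it determines $\gamma$ and $\rho$. So a nonconstant factor with the largest $\rho$, if there is one, occurs on both sides. After cancelling it we see that $\beta_{--}$ equals $\beta_{+-}$ or $\beta_{-+}$. By \eqref{four}, $\Phi$ is constant, which is a contradiction.
\end{proof}

\subsection{Finite support}
\begin{proof}[Proof of Theorem \ref{diag} for finite support]
Let $U_1,\dots,U_s$ be the distinct maximal spans, and $N_1,\dots,N_s$ the corresponding multiplicities. By Proposition \ref{key} the $U_j$ are orthogonal for every $B_i$. The form $B$ is positive definite on each of them, so their sum is direct. Subsection \ref{ss:split} and \eqref{isoi} show that $L=\prod L_j$, and that
\[
\partial_i^2k_j+(\partial_ik_j)^2/N_j\ \text{ is an affine function of }\nabla k_j
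\]
for all $i,j$. Summing over $i$ and using Lemma \ref{root}, we see that $R_j=L_j^{1/N_j}$ is the Laplace transform of a finitely supported probability measure $\nu_j$ on $U_j$. The individual equations read $\partial_i^2R_j=\ell_{ij}(\partial)R_j$ with affine $\ell_{ij}$. This is \eqref{squares}.
\end{proof}

\subsection{Bounded support in the plane}\label{ss:plane}
\begin{proof}[Proof of Theorem \ref{diag} for $n=2$ and bounded support]
It suffices to show that the support is finite. This is so whenever the derivatives of $L$ generate a space of finite dimension, for then the polynomials form a finite-dimensional subspace of $L^2(\mu)$. The function $L$ is entire and of exponential type. The limit argument leading to \eqref{hom}, and Lemma \ref{cross}, apply to it unchanged.

Suppose first that some component of $\{L=0\}$, of multiplicity $N$, is not a line. Its normals contain an open subset of $\C^2$. So both diagonal entries have degree at most two, and $NB_i(x)=x_i^2$. As in \cite{Mat}, $R=L^{1/N}$ then satisfies $\partial_i^2R=\ell_i(\partial)R$ on $\R^2$, with affine $\ell_1,\ell_2$. All derivatives of $R$ are comb\-in\-ations of $R$, $\partial_1R$, $\partial_2R$ and $\partial_1\partial_2R$. Hence the derivatives of $L=R^N$ also generate a space of finite dimension.

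Now suppose that all components are lines. They miss $\R^2$, so their normals can be taken real. By Hadamard's theorem $z\mapsto L(zw)$ has a zero for every real $w\ne0$. Hence two of the lines are not parallel. At their intersection the initial form $p$ is a product of real linear forms, and $(\log p)''$ is negative definite at real points where $p\neq0$. So the image of $\nabla\log p$ has an interior point, and again the degrees are at most two.

By Lemma \ref{cross}, the normals of any two non-parallel components are orthogonal for $B=B_1+B_2$. By \eqref{double}, $B$ is positive on each normal. Therefore there are exactly two directions.

Take linear coordinates $(y,z)$ in which the components are the lines $y=\text{const}$ and $z=\text{const}$. The function $L(y,z)/(L(y,0)L(0,z))$ is entire, has no zeros, is of exponential type, and equals $1$ on the axes. So it equals $1$ everywhere. As in \eqref{block}, the logarithm $\kappa$ of each factor satisfies $\kappa''+(\kappa')^2/N=b\kappa'+c$, with a positive integer $N$. Then $e^{\kappa/N}$ solves a linear equation with constant coefficients, and the support is finite.
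\end{proof}

\appendix
\section{Proof of Proposition \ref{geom}}\label{app}

We need two standard facts from complex analytic geometry, and include their proofs. The first is a form of Hartogs' lemma.

\begin{lemma}\label{hartogs}
If an irreducible analytic hypersurface $Z\subset\C^n$ misses all the complex lines parallel to $w$ through some nonempty open set, then $Z$ is invariant under translations by $\C w$.
\end{lemma}

\begin{proof}
Use affine coordinates $(a,z)$, with $z$ along $w$ and the hyperplane $z=0$ meeting the open set. Let $f$ be an equation of $Z$. On the connected set $A=\{a:f(a,0)\ne0\}$ write $\partial_zf/f=\sum g_l(a)z^l$.

The functions $l^{-1}\log|g_l|$ are plurisubharmonic and locally uniformly bounded above. They tend to $-\infty$ on an open set. By the compactness theorem for subharmonic functions \cite[Section 3.2]{Hor}, they tend to $-\infty$ on all of $A$. So $f(a,\cdot)$ has no zeros for $a\in A$, and $Z$ is a component of the cylinder $\{(a,z):f(a,0)=0\}$.
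\end{proof}

Fix a component $Z_1$ with maximal span $W$. Write $\theta=(y,t)\in W_\C\times W_\C^\perp$ and $Z_1=Z'\times W_\C^\perp$. For $y\in Z'$ let $F_y=y+W^\perp_\C$. When $\dim W=1$ the set $Z'$ is a point, and ``almost every $y$'' means this point.

\begin{lemma}\label{sard}
For almost every $y\in Z'$, the following holds for every component $Z\ne Z_1$. At each point of $F_y$, a reduced equation of $Z$ has the same order of vanishing as its restriction to $F_y$. The singular set of $Z$ meets $F_y$ in codimension at least two.
\end{lemma}

\begin{proof}
There are countably many components, so we may fix $Z$. Let $W'$ be its span, and $f$ a reduced equation invariant under $(W')_\C^\perp$. If $W'\subset W$, then almost every $F_y$ misses $Z$.

Otherwise $D=W\cap W'$ is a proper subspace of $W$, by maximality. So the projection $\pi$ onto $D_\C$ is a submersion at the generic points of $Z'$. Since $D^\perp=W^\perp+(W')^\perp$, it suffices to prove both assertions for almost every fibre $\pi^{-1}(\delta)$.

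Let $S_r$ be the analytic set on which $f$ vanishes to order at least $r$ along the fibres of $\pi$. Decompose the sets $S_r$ and the singular set of $Z$ into countably many complex manifolds. By Sard's theorem, almost every $\delta$ is a regular value of $\pi$ on all of them. This gives the assertion on codimension.

It also shows that through each point of $S_r\cap\pi^{-1}(\delta)$ there passes a local holomorphic section of $\pi$ contained in $S_r$. Then $f$ belongs to the $r$-th power of the ideal of this section. So its full order at the point is at least $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{geom}(a)]
We use induction on $n$, the case $n=0$ being trivial. By Lemma \ref{vanish} the spans generate $\R^n$, so there is a component $Z_1$ as above. Let $N$ be its multiplicity. Near a regular point of $Z'$, with local equation $\psi$, write
\[
L(y,t)=\psi(y)^NL^*(y,t).
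\]
For generic $y\in Z'$ the function $L^*(y,\cdot)$ is an exponential sum on $W^\perp_\C$, with a fixed set of exponents.

We claim that these exponents affinely span $W^\perp$. Otherwise some nonzero $w\in W^\perp$ is orthogonal to all their differences. Then $L^*$ has no zeros on the line parallel to $w$ through a generic point of $Z_1$, so this line meets no other component. Choose a component $Z$ whose span $W'$ is not orthogonal to $w$. Then $W'\not\subset W$, and so $W\not\subset W'$ by maximality. Hence $Z_1$ is generically transversal to $(W')_\C^\perp$. Translating our lines by $(W')_\C^\perp$, we get an open family of lines parallel to $w$ which miss $Z$. By Lemma \ref{hartogs}, $w\perp W'$, a contradiction.

Suppose that a nonzero polynomial $P(x',x'')$ on $W_\C\times W_\C^\perp$ vanishes at all the vectors in question. Let $P^*$ be its part of highest degree in $x'$. Take a generic $y$ as in Lemma \ref{sard}, with normal $\xi$, and take any $t$. The initial form of $L$ at $(y,t)$ is
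\[
p(\eta',\eta'')=\ip{\xi}{\eta'}^Nq(\eta',\eta''),
\]
and by Lemma \ref{sard} the polynomial $q_0=q(0,\cdot)$ is, up to a nonzero constant, the initial form of $L^*(y,\cdot)$ at $t$. Let $\ip{\xi}{a}=1$ with $a\in W_\C$, and let $q_0(\eta'')\ne0$. As $\varepsilon\to0$,
\[
\nabla\log p(\varepsilon a,\eta'')=\Big(\frac{N\xi}{\varepsilon}+O(1),\ \nabla\log q_0(\eta'')+O(\varepsilon)\Big).
\]
Therefore $P^*(\xi,\nabla\log q_0(\eta''))=0$. The induction hypothesis, applied to $L^*(y,\cdot)$, gives $P^*(\xi,\cdot)=0$. This holds for almost every $y$ in an open part of $Z'$. By the last assertion of Lemma \ref{span}, $P^*=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{geom}(b)]
Here $W=W_1$, and $D=W_1\cap W_2$ is a proper subspace of both spans. So $\pi$ is a submersion on dense open subsets of $Z_1$ and $Z_2$. The image $\pi(Z_2)$ is dense in $D_\C$, by Lemma \ref{hartogs} applied to a nonzero $w\in W_2\cap D^\perp$. Hence we can choose $Z_1^0$, $Z_2^0$ and $O$, avoiding the given subsets.

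Let $z_1=(y,t)\in Z_1^0$ with $y$ as in Lemma \ref{sard}. Since $D^\perp=W_1^\perp+W_2^\perp$, each $z_2\in Z_2^0$ above $\pi z_1$ can be translated by $(W_2)_\C^\perp$ to a point $\theta\in Z_2\cap F_y$. This does not change its normal. By Lemma \ref{sard}, for a dense set of $\theta\in Z_2\cap F_y$ all the components through $\theta$ are smooth there, and $Z_2$ is transversal to $F_y\subset Z_1$. At such a point $\xi_1$ and $\xi_2$ are not proportional, and $p_\theta$ is a product of linear forms which include $\ip{\xi_1}{\cdot}$ and $\ip{\xi_2}{\cdot}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} S.~K. Bar-Lev, D. Bshouty, P. Enis, G. Letac, I-Li Lu and D. Richards, \emph{The diagonal multivariate natural exponential families and their classification}, J. Theoret. Probab. \textbf{7} (1994), 883--929.

\bibitem{Casalis} M. Casalis, \emph{The $2d+4$ simple quadratic natural exponential families on $\R^d$}, Ann. Statist. \textbf{24} (1996), 1828--1854.

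\bibitem{CFV} O. Chalykh, M. Feigin and A. Veselov, \emph{New integrable generalizations of Calogero--Moser quantum problem}, J. Math. Phys. \textbf{39} (1998), 695--703.

\bibitem{FP} G. Fischer and J. Piontkowski, \emph{Ruled Varieties}, Vieweg, Braunschweig, 2001.

\bibitem{GH} P. Griffiths and J. Harris, \emph{Algebraic geometry and local differential geometry}, Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{12} (1979), 355--452.

\bibitem{HL} A. Hassairi and G. Letac, \emph{Simple cubic variance functions on $\R^n$, Part one}, arXiv:2512.19303.

\bibitem{Hor} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, Boston, 1994.

\bibitem{KM} C.~C. Kokonendji and A. Masmoudi, \emph{A characterization of Poisson--Gaussian families by generalized variance}, Bernoulli \textbf{12} (2006), 371--379.

\bibitem{Letac} G. Letac, \emph{Le probl\`eme de la classification des familles exponentielles naturelles de $\R^d$ ayant une fonction variance quadratique}, in: Probability Measures on Groups IX, Lecture Notes in Math. 1379, Springer, 1989.

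\bibitem{LW} G. Letac and J. Weso{\l}owski, \emph{Laplace transforms which are negative powers of quadratic polynomials}, Trans. Amer. Math. Soc. \textbf{360} (2008), 6475--6496.

\bibitem{Mat} J. Matysiak, \emph{Bivariate natural exponential families with quadratic diagonal of the variance function}, arXiv:1504.05219.

\bibitem{Morris} C.~N. Morris, \emph{Natural exponential families with quadratic variance functions}, Ann. Statist. \textbf{10} (1982), 65--80.
\end{thebibliography}

\end{document}
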